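# Undecidable Problems about the Multimorphisms of Soft Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multimorphisms serve as certificates in the study of valued constraint languages. A suitable multimorphism shows that a language is tractable, or that some cost function cannot be expressed over it. We ask whether one can decide if such a certificate exists.

First, on any fixed domain with at least four values, and with infinite costs allowed, we show that it is undecidable whether a finite tractable language has a multimorphism which guarantees its tractability, unless P = NP. Second, with no complexity assumption, we construct one finite-valued Boolean cost function $\zeta$ for which it is undecidable whether a given finite-valued Boolean cost function has all the multimorphisms of $\zeta$. Hence the conjecture of Cohen, Cooper, Jeavons and Krokhin that multimorphisms determine expressive power fails already on two values, and no effective extension of the notion of expressibility can repair it.

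**Keywords:** soft constraints, valued constraint satisfaction, multimorphism, expressibility, undecidability, Wang tiles.

## 1 Introduction

A valued constraint language is a set of cost functions over a finite domain, and the associated optimisation problem is to minimise a sum of such functions. Cohen, Cooper, Jeavons and Krokhin [6] proposed to study these languages through their *multimorphisms*. A multimorphism of arity $k$ turns any $k$ assignments into $k$ new ones, one variable at a time, without raising their total cost. Multimorphisms have two main uses.

**Example 1.1** The submodular functions are those with the binary multimorphism $\langle\mathrm{Min},\mathrm{Max}\rangle$, and this multimorphism certifies that they are tractable [6].

Živný, Cohen and Jeavons [19] found a multimorphism of arity five which belongs to every binary submodular Boolean function, but not to every submodular function. It certifies that some submodular functions cannot be expressed by graph cuts. □

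In either use, one can look for a certificate by trying the arities $k=1,2,3,\ldots$ in turn. In this paper we ask *when such a search can be abandoned*. For crisp constraints there is a simple answer: a relation with $k$ tuples which is not expressible over a language is excluded by a polymorphism of arity $k$ [10]. Arguments of that kind identify arguments of an operation, and this is not available for a multimorphism, which must have as many outputs as inputs. As far as we know, the question has not been considered for multimorphisms.

Multimorphisms characterise the tractable languages on two values [6], and the tractable languages containing all $\{0,1\}$-valued unary functions [15]. It was conjectured in [6] that they always determine expressive power, and hence complexity. The earlier result closest to ours is due to Huber, Krokhin and Powell [9], who found a tractable class of skew bisubmodular functions on three values which cannot be characterised by multimorphisms. That result does not address whether the successes and failures of multimorphisms can be told apart, and we know of no earlier counterexample to the conjecture on two values. Jeřábek [11] has described a Galois connection for operations with several outputs, but its invariants take values in arbitrary partially ordered monoids.

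The general theory now rests on fractional and weighted polymorphisms. These do determine expressive power, up to scaling and additive constants [4, 5], and they yield a complete complexity classification [3, 14, 16, 18] whose criterion is decidable [13]. We show that the corresponding questions about multimorphisms are undecidable.

- On any fixed domain with at least four values, and with infinite costs allowed, no algorithm decides whether a finite tractable language has a multimorphism that guarantees its tractability, unless P = NP (Theorem 3.1 and Corollary 3.6).
- There is a fixed finite-valued Boolean function $\zeta$ such that no algorithm decides whether a finite-valued Boolean function has all the multimorphisms of $\zeta$ (Theorem 5.1).

In both cases the arity of the smallest certificate has no computable bound (in the first case, again unless P = NP). The second result also refutes the conjecture on expressive power in the Boolean case (Corollary 5.7), although multimorphisms do determine complexity there.

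Both proofs encode tiling problems. The tiling lives on the $k$ co-ordinates of the multimorphism, so the arity plays the role of the area to be tiled.

## 2 Definitions

Let $D$ be a finite set. A **cost function** of arity $m$ is a map from $D^m$ to the non-negative rationals together with $\infty$. As an input to an algorithm it is given by its table of values. It is **finite-valued** if it never takes the value $\infty$, **crisp** if it takes only the values $0$ and $\infty$, and **Boolean** if $D=\{0,1\}$.

A **language** $\Gamma$ is a set of cost functions over $D$. An instance of $\mathrm{VCSP}(\Gamma)$ asks for an assignment minimising a sum of functions from $\Gamma$, each applied to a tuple of variables. The language is **tractable** if this problem can be solved in polynomial time for each of its finite subsets, and **NP-hard** if the problem is NP-hard for some finite subset. A function is **expressible** over $\Gamma$ if it arises from such a sum by minimising over some of the variables.

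We write $[k]=\{1,\ldots,k\}$, and $x[i]$ for the $i$th entry of a tuple $x$.

**Definition 2.1** Let $F:D^k\to D^k$, and let $x_1,\ldots,x_m\in D^k$ be tuples, which we call **columns**. For $i\in[k]$, the $i$th **input row** is $\langle x_1[i],\ldots,x_m[i]\rangle$ and the $i$th **output row** is $\langle F(x_1)[i],\ldots,F(x_m)[i]\rangle$.

The map $F$ is a **multimorphism** of an $m$-ary cost function $\phi$ if, for all choices of columns, the sum of $\phi$ over the output rows is at most its sum over the input rows.

The maps $x\mapsto F(x)[i]$ are the **components** of $F$. We write $\mathrm{Mul}(\Gamma)$ for the set of common multimorphisms of the functions in $\Gamma$, and $\mathrm{Imp}(F)$ for the set of all cost functions having the multimorphism $F$. Multimorphisms pass from a language to every function expressible over it [6, Theorem 4.5].

**Definition 2.2** A multimorphism $F$ is **tractable** if $\mathrm{Imp}(F)$ is a tractable language.

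**Definition 2.3** A **Wang tile** is a quadruple of colours, listed in the order west, south, east, north. A set of tiles **tiles a torus** if, for some $n\ge1$, one can place a tile from the set at each point of $\mathbb Z_n^2$ so that adjacent tiles agree on their common side.

Gurevich and Koryakov [8] proved that it is undecidable whether a finite set of tiles tiles a torus.

## 3 Multimorphisms and Tractability

**Theorem 3.1** *Let $D$ be a finite set with $|D|\ge4$. From a finite non-empty set $T$ of Wang tiles one can compute a finite tractable language $\Gamma_T$ over $D$ with the following properties.*

1. *If $T$ tiles a torus, then $\Gamma_T$ has a tractable multimorphism.*
2. *Otherwise, some finite NP-hard language has exactly the same multimorphisms as $\Gamma_T$.*

The proof passes through a problem about integer-valued set functions.

### 3.1 From set functions to languages

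**Definition 3.2** A **term** is a Boolean combination of variables ranging over the subsets of a set $V$. The constants $\emptyset$ and $V$ are allowed. A **linear form** is an expression
$$\sum_{l=1}^{r}\bigl(\lambda_l\,h(\tau_l)+\mu_l\,|\tau_l|\bigr),\tag{1}$$
where the $\tau_l$ are terms and the coefficients are integers. A **system** is a finite set of inequalities $\Lambda\le0$, where each $\Lambda$ is a linear form.

A **solution** is a finite non-empty set $V$ with a function $h:2^V\to\{0,1,\ldots,|V|\}$ which satisfies each inequality for all values of its variables. A **fractional solution** is defined in the same way, except that $|V|=1$ and $h$ takes values in the real interval $[0,1]$.

Name four of the elements of $D$ as $0,1,0',1'$. We call the first two *unprimed* and the last two *primed*. For $y\in\{0,1\}^r$, let $y'$ be the corresponding primed tuple.

Given a form (1), let $Y\subseteq\{0,1\}^r$ be the set of tuples of truth values that $\tau_1,\ldots,\tau_r$ can take simultaneously. Define a cost function by
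$$\phi(y)=c+\sum_l\lambda_l\,y[l]\quad(y\in\{0,1\}^r),\qquad \phi(y')=c-\sum_l\mu_l\,y[l]\quad(y\in Y),$$
and $\phi=\infty$ elsewhere. Here $c$ is an integer large enough to make $\phi$ non-negative.

Let $\theta'$ be the crisp function which is zero exactly on the primed triples containing a single $1'$. It encodes 1-in-3 satisfiability, so it is NP-hard [17]. Let $\theta$ be the crisp function which is zero exactly on these triples and on $\{0,1\}^3$. For a system $\Sigma$, the language $\Gamma_\Sigma$ consists of $\theta$ and the functions associated with the inequalities of $\Sigma$.

**Proposition 3.3** *Let $\Sigma$ be a system.*

1. *If $\Sigma$ has a solution, then $\Gamma_\Sigma$ has a tractable multimorphism.*
2. *If $\Sigma$ has no solution, then $\mathrm{Mul}(\Gamma_\Sigma)=\mathrm{Mul}(\Gamma_\Sigma\cup\{\theta'\})$.*
3. *If $\Sigma$ has a fractional solution, then $\Gamma_\Sigma$ is tractable.*

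**Proof:** For $A\subseteq[k]$, let $A'$ be the primed column which has $1'$ exactly in the positions of $A$.

1\. Adding two copies of a solution on disjoint ground sets gives another solution. We may therefore take a solution with $V=[k]$ and $k\ge2$. Define $F$ as follows:

- $F(A')$ is the sorted unprimed column with $h(A)$ ones;
- each unprimed column is sorted;
- all other columns over $\{0,1,0',1'\}$ are left unchanged;
- any remaining column is mapped to $\langle0,\ldots,0\rangle$.

Consider input rows of finite cost for a function in $\Gamma_\Sigma$. Each row is entirely primed or entirely unprimed. If both kinds occur, then $F$ changes nothing. If all rows are unprimed, then sorting preserves the total cost, which is linear. If all rows are primed, then the output rows are unprimed. For $\theta$ they have cost zero, and for any other function the multimorphism inequality is an instance of the corresponding inequality of $\Sigma$. Hence $F\in\mathrm{Mul}(\Gamma_\Sigma)$.

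Applying $F$ to $k$ copies of one assignment gives $k$ unprimed assignments. So every instance over $\mathrm{Imp}(F)$ has an optimal assignment with values in $\{0,1\}$.

Now let $\phi\in\mathrm{Imp}(F)$, and let $s,t$ be unprimed tuples of finite cost. The input rows $s,t,\ldots,t$ show that $\phi(s\wedge t)$ is finite. The input rows $s,t,s\wedge t,\ldots,s\wedge t$ then give
$$\phi(s\vee t)+(k-1)\phi(s\wedge t)\le\phi(s)+\phi(t)+(k-2)\phi(s\wedge t).$$
Thus the restriction of $\phi$ to $\{0,1\}$ has the multimorphism $\langle\mathrm{Min},\mathrm{Max}\rangle$. That multimorphism is tractable [6, Theorem 6.7], and hence so is $F$.

2\. Let $F\in\mathrm{Mul}(\Gamma_\Sigma)$ have arity $k$. Each component $f$ preserves the set of zeros of $\theta$. Using the columns $A'$, $([k]\setminus A)'$ and $\emptyset'$, we see that $f(A')$ is primed for all $A$ or unprimed for all $A$. Call $f$ primed or unprimed accordingly.

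A primed component gives the value $1'$ to exactly one part of every partition of $[k]$ into three possibly empty parts. The sets given the value $1'$ therefore form an ultrafilter, so the component acts as a projection on primed columns. If all components are primed, then $F$ is a multimorphism of $\theta'$.

Suppose instead that there are $k_0\ge1$ unprimed components. We construct a solution of $\Sigma$. Choose a set $V\subseteq[k]$ of size $k_0$ which avoids the co-ordinates selected by the primed components, and fix $i_0\in V$. For $A\subseteq V$, put $\widehat A=A\cup([k]\setminus V)$ if $i_0\in A$, and $\widehat A=A$ otherwise. Let $h(A)$ be the number of unprimed components with value $1$ at $\widehat A'$.

Take an inequality of $\Sigma$, assign subsets of $V$ to its variables, and apply $F$ to the columns $\widehat{\tau_1}',\ldots,\widehat{\tau_r}'$. All input rows have finite cost. The $k-k_0$ input rows outside $V$ and the $k-k_0$ primed output rows all equal input row $i_0$, so their costs cancel. What remains is
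$$k_0c+\sum_l\lambda_lh(\tau_l)\le k_0c-\sum_l\mu_l|\tau_l|.$$
Hence $(V,h)$ is a solution.

3\. Let $h$ be a fractional solution. Given an assignment of finite cost, replace each $0'$ by a random unprimed bit with mean $h(\emptyset)$, and each $1'$ by one with mean $h(V)$. The expected cost of each constraint does not increase. So some optimal assignment is unprimed, and on unprimed values the objective is linear. □

### 3.2 From tilings to set functions

We build a system in stages, starting with the inequality
$$h(A)-h(B)\le2\,|A\triangle B|.\tag{2}$$
At each stage, call $(V,h)$ *admissible* if it is a solution of the inequalities imposed so far. Equations are imposed as pairs of inequalities. Side conditions such as disjointness are arranged by using terms like $B\setminus A$ in place of variables.

An *operator* assigns to each admissible pair a map $\Theta:2^V\to2^V$, which may be constant. We say that $\Theta$ is **available** if $|B\cap\Theta(A)|$ is given, for all admissible pairs, by a known linear form in $A$ and $B$ whose terms may use previously available operators.

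**Lemma 3.4** *An inequality whose terms use available operators can be effectively converted into one without operators which is equivalent to it on admissible pairs.*

**Proof:** Call a linear form *Lipschitz* if replacing a variable $A$ by $\tilde A$ changes its value by at most a computable constant times $|A\triangle\tilde A|$. By (2), all forms without operators are Lipschitz.

Let $\Theta$ be the most recent operator, and assume that all forms using only earlier operators are Lipschitz. One such form is
$$d(A,B)=|B\triangle\Theta(A)|=|B|+|V\cap\Theta(A)|-2\,|B\cap\Theta(A)|.$$
Since $|\Theta(A)\triangle\Theta(\tilde A)|=d(\tilde A,\Theta(A))-d(A,\Theta(A))$, forms using $\Theta$ are Lipschitz too.

Given $\Lambda\le0$, choose an occurrence $\Theta(\tau)$ where $\tau$ does not use $\Theta$. Replace it by a new variable $B$, obtaining a form $\Lambda_1$ with Lipschitz constant $C$. Then $\Lambda\le0$ is equivalent to
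$$\Lambda_1-C\,d(\tau,B)\le0.$$
Indeed, the left-hand side is at most $\Lambda$, with equality when $B=\Theta(\tau)$. Repeating this step removes $\Theta$, and the earlier operators are then removed in turn. □

**Proposition 3.5** *From a finite non-empty set $T$ of Wang tiles one can compute a system which has a solution if and only if $T$ tiles a torus.*

**Proof:** Number the tiles $0,\ldots,r-1$.

*Stage 1: a graph.* For disjoint $A_0,\ldots,A_3$, impose
$$\sum_{J\subseteq\{1,2,3\}}(-1)^{|J|}\,h\Bigl(A_0\cup\bigcup_{j\in J}A_j\Bigr)=0.$$
This holds exactly when $h$ is quadratic, that is,
$$h(A)=h(\emptyset)+\sum_{i\in A}a_i+\sum_{\{i,j\}\subseteq A,\ i\ne j}m_{ij}.$$
The coefficients are integers because $h$ is integer-valued. For disjoint $A,B$, put
$$e(A,B)=h(A\cup B)-h(A)-h(B)+h(\emptyset)=\sum_{i\in A,\,j\in B}m_{ij},$$
and impose $e(A,B)\ge0$. The $m_{ij}$ are now the edge multiplicities of a loopless multigraph on $V$. Next put
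$$s(A)=h(A)-h(\emptyset)+h(V)-h(V\setminus A)=\sum_{i\in A}(2a_i+\deg i),$$
and impose $0\le s(A)\le|A|$. Then $s(A)$ counts the vertices of odd degree in $A$. Hence the set $L_0$ of vertices of even degree is available.

*Stage 2: layers.* For $l=0,\ldots,r+4$ in turn, let $Z_l=V\setminus(L_0\cup\cdots\cup L_l)$, and impose $e(B,L_l)\le|B|$ for $B\subseteq Z_l$. Each vertex of $Z_l$ then has at most one edge to $L_l$. The set $L_{l+1}$ of those which have one is available, because $|B\cap L_{l+1}|=e(B\cap Z_l,L_l)$.

For $l\ge1$, also impose $e(A,L_{l+1})\le|A|$ for $A\subseteq L_l$. The edges between $L_l$ and $L_{l+1}$ now form a matching which covers $L_{l+1}$. The form $e(A\cap L_l,B\cap L_{l+1})$ makes available the two operators which move a set along this matching. Impose
$$|L_1|=|L_5|,\qquad |L_{r+5}|=0,\qquad |V|\le3(r+5)\,|L_1|.$$
Then $L_1$ is non-empty, and the matchings identify $L_1,\ldots,L_5$ with each other. Following the matchings from $\omega\in L_1$, we end in a layer $L_{5+a(\omega)}$ with $0\le a(\omega)<r$. Each set $\Omega_a=\{\omega\in L_1:a(\omega)=a\}$ is given by a term.

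*Stage 3: two commuting permutations.* For $l=1,\ldots,4$, impose $e(A,B)\le|A|$ for disjoint $A,B\subseteq L_l$. The edges inside $L_l$ then form a matching. Let $\sigma_l$ be the involution of $L_l$ which swaps matched vertices and fixes the rest. It is available, since for $A,B\subseteq L_l$ and $C=A\cap B$ we have
$$|B\cap\sigma_l(A)|=e(A\setminus C,B)+e(C,B\setminus C)+|C|-e(C,L_l\setminus C).$$
Transfer these involutions to $L_1$, and put $R=\sigma_2\sigma_1$ and $U=\sigma_4\sigma_3$. Impose:

- $|RU(A)\triangle UR(A)|=0$;
- $|R(\Omega_a)\cap\Omega_b|=0$ whenever tile $b$ cannot be placed to the right of tile $a$;
- $|U(\Omega_a)\cap\Omega_b|=0$ whenever tile $b$ cannot be placed above tile $a$.

Lemma 3.4 converts all these conditions into a system. In any solution, $R$ and $U$ are commuting permutations of a finite non-empty set. For any $\omega$ in that set, $(i,j)\mapsto a(R^iU^j\omega)$ defines a tiling of a torus.

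Conversely, let $a:\mathbb Z_n^2\to\{0,\ldots,r-1\}$ be a tiling. Let $\iota_1,\ldots,\iota_4$ be the involutions which send $(i,j)$ to $(-i,j)$, $(1-i,j)$, $(i,-j)$ and $(i,1-j)$ respectively. For $l\ge5$, let $\iota_l$ be the identity.

For each $\omega\in\mathbb Z_n^2$, take a root vertex and two paths leaving it, with vertices $(\omega,l,c)$ for $1\le l\le5+a(\omega)$ and $c\in\{0,1\}$. For $l<5+a(\omega)$, join $(\omega,l,0)$ to $(\iota_l\omega,l,1)$. Roots have degree 2, the far ends of the paths have degree 1, and all other vertices have degree 3. The number $m$ of vertices so far is at most $2n^2(r+5)$. Add $2m$ isolated vertices, and set
$$h(A)=m+\#\{\text{edges inside }A\}-\#\{i\in A:\deg i\ge2\}.$$
Then $0\le h\le3m=|V|$. Adding one vertex to $A$ changes $h$ by at most 2, and $2a_i+\deg i\in\{0,1\}$ for all $i$.

The layer $L_0$ consists of the roots and the isolated vertices. For $l\ge1$, the layer $L_l$ consists of the vertices $(\omega,l,c)$, so $|L_1|=2n^2$. Finally, $R$ and $U$ preserve $c$ and shift $\omega$ one step right and one step up. All the conditions therefore hold. □

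**Proof of Theorem 3.1:** Let $\Sigma$ be the system of Proposition 3.5. Test by linear programming whether it has a fractional solution. If it does, put $\Gamma_T=\Gamma_\Sigma$.

If it does not, then $T$ tiles no torus, because any solution gives the fractional solution with values $h(\emptyset)/|V|$ and $h(V)/|V|$. In this case use instead the system $2h(A)=|A|$, which has a fractional solution but no solution. In both cases Proposition 3.3 completes the proof. □

**Corollary 3.6** *Assume that P ≠ NP, and fix $D$ with $|D|\ge4$. No algorithm decides whether a given finite tractable language over $D$ has a tractable multimorphism. When there is one, its least arity is not bounded by any computable function of the language.*

**Proof:** The first statement follows from Theorem 3.1 and [8]. For the second, note that no tractable multimorphism is a multimorphism of $\theta'$. Given a bound, we could decide whether $T$ tiles a torus by searching up to that arity for a multimorphism of $\Gamma_T$ which is not one of $\theta'$. □

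## 4 Approximate Permutations and Faulty Tilings

In the Boolean case we will control a multimorphism only up to an additive error. This section provides two lemmas which tolerate such errors. From now on we identify Boolean columns with sets and write $x+y$ for symmetric difference. All constants hidden by $O(\cdot)$ are absolute.

The first lemma is a robust relative of the Hamming distance argument in [6, Theorem 5.4], and is close to Farah's results on approximate homomorphisms of Boolean algebras [7]. Its proof uses the testing and self-correction method of Blum, Luby and Rubinfeld [2]. We need the following result from [1]: *if $g:\mathbb F_2^n\to\mathbb F_2$ violates $g(x)+g(y)=g(x+y)$ on a fraction $p$ of all pairs, then $g$ differs from some linear function on at most a fraction $p$ of all points.*

**Lemma 4.1** *Let $P,Q$ be finite sets, $f:2^P\to2^Q$ and $\varepsilon\ge0$. Suppose that, for all $x,y,z\subseteq P$ and $a\in\{0,1\}^3$, the numbers of rows equal to $a$ in $(x,y,z)$ and in $(f(x),f(y),f(z))$ differ by at most $\varepsilon$.*

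*Then there is a bijection $\pi$ from a subset of $Q$ to a subset of $P$, omitting $O(\varepsilon)$ elements of each, such that for every $x\subseteq P$ we have $f(x)[j]=x[\pi(j)]$ for all but $O(\varepsilon)$ elements $j\in Q$.*

**Proof:** Summing over patterns $a$ gives
$$|Q|\le|P|+8\varepsilon,\qquad \bigl||f(x)|-|x|\bigr|\le4\varepsilon,\qquad |f(x)+f(y)+f(x+y)|\le4\varepsilon.$$
Applying the quoted result to each component of $f$, we obtain a linear map $g$ such that the average of $|f(y)+g(y)|$ over all $y$ is at most $4\varepsilon$. For fixed $x$ we have
$$f(x)+g(x)=\bigl(f(x)+f(y)+f(x+y)\bigr)+\bigl(f(y)+g(y)\bigr)+\bigl(f(x+y)+g(x+y)\bigr).$$
Averaging over $y$ gives $|f(x)+g(x)|\le12\varepsilon$. Hence $\bigl||g(x)|-|x|\bigr|\le16\varepsilon$ for every $x$.

Let $Q_1$ index the components of $g$ which depend on exactly one variable, and let $Q_2$ index those which depend on at least two. Choose the entries of $x$ independently, equal to 1 with probability $1/2$, and then with probability $1/4$. Taking expectations gives
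$$|Q_1|+|Q_2|\ge|P|-32\varepsilon,\qquad \tfrac14|Q_1|+\tfrac38|Q_2|\le\tfrac14|P|+16\varepsilon.$$
So $|Q_2|\le192\varepsilon$.

For $j\in Q_1$, write $g(x)[j]=x[\pi(j)]$. The set $x=P\setminus\pi(Q_1)$ satisfies $g(x)\subseteq Q_2$, so it has at most $208\varepsilon$ elements. Restrict $\pi$ by keeping one preimage of each point in its image. Since $|Q|\le|P|+8\varepsilon$, the result has the required properties. □

The second lemma adapts the standard simulation of a Turing machine by a finite patch of tiles (see, for example, [12]). Let $M$ be a deterministic machine, started on an empty one-way infinite tape. We assume that the head moves at every step and never leaves the tape. Let $b$ be the blank symbol, $q_0$ the initial state and $q_h\ne q_0$ the halting state.

The set $T_M$ contains the following tiles, where $a$ and $c$ range over tape symbols. The tile $(0,0,2,\vdash)$ is called the **seed**.

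| Purpose | Tiles (west, south, east, north) |
|---|---|
| background | $(0,0,0,0)$ |
| start | $(0,0,2,\vdash)$, $(2,0,3,q_0b)$, $(3,0,4,b)$ |
| copy and extend | $(0,\vdash,1,\vdash)$, $(1,a,1,a)$, $(1,\dashv,4,b)$, $(4,0,0,\dashv)$ |
| right move $qa\to pd$ | $(1,qa,\overrightarrow p,d)$, $(\overrightarrow p,c,1,pc)$ |
| left move $qa\to pd$ | $(1,c,\overleftarrow p,pc)$, $(\overleftarrow p,qa,1,d)$ |
| lid | $(0,\vdash,5,0)$, $(5,a,5,0)$, $(5,q_ha,6,0)$, $(6,a,6,0)$, $(6,\dashv,0,0)$ |

**Definition 4.2** A **faulty tiling** is a finite set of points with two partial injections $R$ and $U$ from this set to itself. Each point displays an arbitrary quadruple of colours, not necessarily colours of $T_M$. A point $p$ is **sound** if:

- it displays a tile of $T_M$;
- $Rp$, $Up$, $URp$ and $RUp$ are defined, and $URp=RUp$;
- its east colour is the west colour of $Rp$, and its north colour is the south colour of $Up$.

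Every other point is a **fault**.

**Lemma 4.3**

1. *If $M$ halts, then every sufficiently large torus has a tiling by $T_M$ which uses the seed.*
2. *If $M$ does not halt, then in every faulty tiling the number of points displaying the seed is at most three times the number of faults.*

**Proof:** Let $C_j$ be the configuration after $j$ steps, written on $j+2$ cells. The head is never in the last of these cells. By a *row* we mean a horizontally matching sequence of tiles which stops at its first east colour $0$.

The only row starting with the seed has north colours $\vdash C_0\dashv$. Now consider a row whose south colours follow $\vdash C_j\dashv$. If its first tile is the lid tile, then it can pass the head only when $C_j$ is halting. Otherwise, the horizontal colours force it to carry out one step of $M$ and extend the tape, so its north colours are $\vdash C_{j+1}\dashv$.

1\. Stack the rows of the computation and finish with a lid. The boundary of this patch has colour $0$ throughout, so it can be surrounded by background tiles.

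2\. From each point $p$ displaying the seed, start a scan at $p_{0,0}=p$. Stop on reaching a fault. If $p_{i,j}$ is sound and its east colour is not $0$, move to $p_{i+1,j}=Rp_{i,j}$. If it is sound with east colour $0$, move to $p_{0,j+1}=Up_{0,j}$.

Since $R$ and $U$ commute at sound points, $p_{i,j+1}=Up_{i,j}$ whenever both points belong to the scan. By induction, each completed row $j$ has north colours $\vdash C_j\dashv$. It follows that a sound point $p_{i,j}$ has west colour $0$ exactly when $i=0$. Likewise, a sound point $p_{0,j}$ has south colour $\vdash$ exactly when $j>0$.

From a sound point of a scan we can therefore recover $i$, $j$ and $p$, by following $R^{-1}$ and then $U^{-1}$. So no sound point is visited twice, whether by one scan or by two. Every scan thus stops at a fault. This fault is the starting point, or the image under $R$ or $U$ of a sound point of the scan. As $R$ and $U$ are injective, at most three scans stop at each fault. □

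## 5 The Boolean Case

**Theorem 5.1** *There is a Boolean cost function $\zeta$ with values in $\mathbb N$ for which the following problem is undecidable: given a Boolean cost function $\phi$ with values in $\mathbb N$, is every multimorphism of $\zeta$ a multimorphism of $\phi$? More precisely, this problem is complete for the class of complements of recursively enumerable sets.*

We define a fixed finite language $\Gamma_0$, and show that tori give multimorphisms of it. We then show that any multimorphism of $\Gamma_0$ gives rise to faulty tilings. Finally, we define a cost function which compares the number of seeds with the number of faults.

For a finite-valued function, a map $F$ and a choice of columns, the **gain** is the sum over the input rows minus the sum over the output rows. The gain is linear in the function, and $F$ is a multimorphism exactly when the gain is never negative. A condition in square brackets has value 1 if it holds and 0 otherwise.

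### 5.1 The language $\Gamma_0$

Let $K$ be the following multigraph on $\mathbb Z_5=\{0,\ldots,4\}$. Join each pair of vertices by four edges. Then add two more edges between 3 and 4, two between 2 and 4, and one between 1 and 3. The edge set $E$ has 45 elements, and the **star** $E_t$ of edges at $t$ has $16+t$ elements.

For each $t$, choose an edge $r_t$ from $t$ to $t+1$ and an edge $u_t$ from $t$ to $t+2$. These ten edges are called **principal**. The **square at $t$** is the sequence
$$(e_1,e_2,e_3,e_4)=(r_t,\ u_{t+1},\ r_{t+2},\ u_t).$$

The first 45 arguments of each function below encode a set $S\subseteq E$, called the **label** of the row. Any remaining arguments are called **data**. Put
$$\phi_0(S)=\begin{cases}0&\text{if }S=E\\ 2&\text{if }|S|=1\\ |S|&\text{if }S\text{ is a star}\\ 12&\text{otherwise,}\end{cases}\qquad\quad w_e(S,z)=\bigl[z=1,\ |S|=1,\ S\ne\{e\}\bigr].$$

**Definition 5.2** The language $\Gamma_0$ consists of $\phi_0$ and the functions
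$$\begin{aligned}
\alpha^{\pm}_{e,t,a}(S,z_1,z_2,z_3)&=30\phi_0(S)+2\sum_{l=1}^3w_e(S,z_l)\pm\bigl[S\in\{\{e\},E_t\},\ \langle z_1,z_2,z_3\rangle=a\bigr],\\
\beta_t(S,z)&=30\phi_0(S)-[S=E_t,\ z=1],\\
\gamma_t(S,z_1,\ldots,z_4)&=30\phi_0(S)+2\sum_{l=1}^4w_{e_l}(S,z_l)+\chi_t(S,z_1,\ldots,z_4).
\end{aligned}$$
Here $t\in\mathbb Z_5$, $e$ is a principal edge at $t$, $a\in\{0,1\}^3$, $(e_1,\ldots,e_4)$ is the square at $t$, and
$$\chi_t=[S=E_t,\,z_4\ne z_1]-[S=E_{t+1},\,z_1\ne z_2]-[S=E_{t+3},\,z_2\ne z_3]-[S=E_{t+2},\,z_3\ne z_4].$$

All the functions in $\Gamma_0$ take values in $\mathbb N$.

### 5.2 Multimorphisms from tori

Let $n$ be a positive multiple of 5. Give each point $(i,j)\in\mathbb Z_n^2$ the **class** $i+2j\bmod5$. Its four neighbours then have the four other classes. Form a multigraph $H_n$ by joining any two neighbouring points, of classes $s$ and $t$, by one copy of each edge of $K$ between $s$ and $t$. A vertex of class $t$ has degree $16+t$, and there are $k=9n^2$ edges.

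Define $F_n:\{0,1\}^k\to\{0,1\}^k$ as follows. The inputs are indexed by the edges of $H_n$. For each vertex there is one output, equal to the disjunction of the inputs on its incident edges. The other $8n^2$ outputs are constantly 1.

**Lemma 5.3** *Each $F_n$ is a multimorphism of $\Gamma_0$.*

**Proof:** Fix the columns, and let $\delta$ be the gain of $\phi_0$. The constant outputs have label $E$, on which all our functions vanish, so we ignore them. The label $S_v$ of a vertex $v$ is the union of the labels $S_i$ of its incident edges. Thus $\delta$ is the sum over all vertices of the *slack*
$$\tfrac12\sum_{i\text{ incident with }v}\phi_0(S_i)-\phi_0(S_v).$$
Call a vertex of class $t$ *dead* if all its incident edges have label $E$. Call it *good* if their labels are the singletons $\{e\}$ with $e\in E_t$, each occurring once. Otherwise call it *bad*. Dead and good vertices have slack 0. A bad vertex has slack at least 1, by the following three cases.

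- Some incident label is $E$. Then $\phi_0(S_v)=0$, and some other incident label costs at least 2.
- No incident label is $E$, and one of them is not a singleton. Then the half-sum is at least $15+6=21$, while $\phi_0(S_v)\le20$.
- All incident labels are singletons. Then the half-sum is $16+t$. Since $|S_v|\le16+t$ and $S_v\ne E_t$, we have $\phi_0(S_v)\le15+t$.

Hence $\delta\ge0$, there are at most $\delta$ bad vertices, and at most $20\delta$ edges meet a bad vertex. We also have the following facts.

(i) A vertex with a singleton label is bad. A vertex with label $E_t$ is bad, or is good and of class $t$. No good vertex has a dead neighbour.

(ii) An edge with a star label meets a bad vertex. An edge with label $\{e\}$ meets a bad vertex, or joins two good vertices whose classes are the ends of $e$.

(iii) If two neighbours of classes $s,t$ are good, then each $e\in E_s\cap E_t$ labels one of the edges joining them. Indeed, these $|E_s\cap E_t|$ edges carry distinct singleton labels from $E_s\cap E_t$.

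For $\alpha^\pm_{e,t,a}$ or $\gamma_t$, call an edge *stray* if one of the $w$-terms is non-zero on its row. Let $W$ be the number of stray edges.

*The functions $\alpha^\pm_{e,t,a}$.* By (i), the $w$-terms contribute at least $2W-6\delta$ to the gain. Pair each good vertex of class $t$ with its incident edge labelled $\{e\}$. The pairs are disjoint, and by (i) and (ii) they contain all but at most $21\delta$ of the rows labelled $\{e\}$ or $E_t$. The two rows of a pair have the same data unless the vertex meets a stray edge, which happens for at most $W$ pairs. So the gain is at least
$$30\delta+(2W-6\delta)-(21\delta+W)\ge0.$$

*The functions $\beta_t$.* By (ii), the gain is at least $30\delta-20\delta\ge0$.

*The functions $\gamma_t$.* The $w$-terms contribute at least $2W-8\delta$, and the sum of $\chi_t$ over the input rows is at least $-20\delta$.

The unit squares of the torus whose lower left corner has class $t$ are pairwise vertex-disjoint. Call such a square *clean* if its corners are good and meet no stray edge. By (iii), the four sides of a clean square contain edges labelled $\{e_1\},\ldots,\{e_4\}$. Let $b_l$ be the $l$th data bit of the $l$th of these edges. Both ends of that edge also have $l$th data bit $b_l$. So the sum of $\chi_t$ over the four corners is
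$$[b_4\ne b_1]-[b_1\ne b_2]-[b_2\ne b_3]-[b_3\ne b_4]\le0.$$
Any other vertex with $\chi_t>0$ is bad, or is the good lower left corner of a square which is not clean. By (i), such a square has a corner which is bad or meets a stray edge, so there are at most $\delta+2W$ of them. The sum of $\chi_t$ over the output rows is therefore at most $2\delta+2W$. The gain is at least
$$30\delta+(2W-8\delta)-20\delta-(2\delta+2W)=0.\qquad\square$$

### 5.3 The structure of an arbitrary multimorphism

Let $F$ be any multimorphism of $\Gamma_0$, of arity $k$. Fix the 45 label columns, and let $\delta\ge0$ be the gain of $\phi_0$. Let $I_e$ and $I_t$ be the sets of input rows labelled $\{e\}$ and $E_t$ respectively, and let $O_e$ and $O_t$ be the corresponding sets of output rows.

For a data column $x\subseteq[k]$, let $\rho_e(x)$ be the gain of $w_e$, and put
$$\eta_e(x)=30\delta+2\rho_e(x).$$
If $x\subseteq I_e\cup I_t$, then $w_e$ vanishes on the input rows. In that case $\rho_e(x)\le0$ and $\eta_e(x)\le30\delta$.

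Write $A\approx B$ if $|A+B|=O(\delta)$. A **near-bijection** from $A$ to $B$ is a bijection between subsets which omit $O(\delta)$ elements of each. When an equation is said to hold with some number of exceptions, points where it is undefined count as exceptions.

The next lemma divides the output rows with star labels into two kinds. Some essentially repeat input rows, as happens when $F$ is the identity. The others form an approximate grid.

**Lemma 5.4** *We have $\eta_e(x)\ge0$ for every principal edge $e$ and every column $x$. Moreover, there are sets $V_t\subseteq O_t$, near-bijections $\kappa_t:O_t\setminus V_t\to I_t$, and a near-bijection $\sigma_e:V_s\to V_t$ for each principal edge $e$ from $s$ to $t$, with the following properties.*

1. *For each column $x$ and each principal edge $e$ at $t$, we have $F(x)[j]=x[\kappa_t(j)]$ on $O_t\setminus V_t$, with $O(\delta+\eta_e(x))$ exceptions.*
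2. *For each column $x$ and each principal edge $e$ from $s$ to $t$, we have $F(x)[j]=F(x)[\sigma_e(j)]$ on $V_s$, with $O(\delta+\eta_e(x))$ exceptions.*
3. *If $(e_1,\ldots,e_4)$ is the square at $t$, then $\sigma_{e_2}\sigma_{e_1}=\sigma_{e_3}\sigma_{e_4}$ on $V_t$, with $O(\delta)$ exceptions.*

**Proof:** We use the following observation several times.

(†) Let $\pi,\pi'$ be partial maps from $J$ to $I$. If, for every $x\subseteq I$, we have $x[\pi(j)]=x[\pi'(j)]$ with $O(\delta)$ exceptions, then $\pi=\pi'$ with $O(\delta)$ exceptions.

This holds because a uniformly random $x$ detects each disagreement with probability $1/2$.

Let $e$ be a principal edge at $t$, and put $P=I_e\cup I_t$ and $Q=O_e\cup O_t$. Take any data columns $x,y,z$. The inequalities for $\alpha^\pm_{e,t,a}$ say that the numbers of rows with data $a$ in $P$ and in $Q$ differ by at most
$$30\delta+2\bigl(\rho_e(x)+\rho_e(y)+\rho_e(z)\bigr).\tag{3}$$
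Taking $y=z=\emptyset$ shows that $\eta_e(x)\ge0$.

For subsets of $P$, the bound (3) is at most $30\delta$. Lemma 4.1, applied to $x\mapsto F(x)\cap Q$, therefore gives a near-bijection $\pi_{e,t}:Q\to P$. For an arbitrary column $x$, apply (3) to the columns $x$, $x\cap P$ and $\emptyset$. It shows that $F(x)$ and $F(x\cap P)$ differ in at most $4\eta_e(x)$ positions of $Q$. Hence
$$F(x)[j]=x[\pi_{e,t}(j)]\quad\text{on }O_e\cup O_t,\text{ with }O(\delta+\eta_e(x))\text{ exceptions.}\tag{4}$$

1\. Define $V_t=O_t\setminus F(I_t)$. The inequality for $\beta_t$, with data column $I_t$, gives $|O_t\setminus V_t|\ge|I_t|-30\delta$. On the other hand, (4) gives
$$O_t\setminus V_t\ \subseteq\ F(I_t)\cap Q\ \approx\ \pi_{e,t}^{-1}(I_t),$$
and the last set has at most $|I_t|$ elements. So $O_t\setminus V_t\approx\pi_{e,t}^{-1}(I_t)$. Thus $\pi_{e,t}$ restricts to near-bijections
$$O_t\setminus V_t\to I_t\qquad\text{and}\qquad V_t\cup O_e\to I_e.$$
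By (4) for $x\subseteq I_t$ and (†), the first of these is the same for all four principal edges at $t$, with $O(\delta)$ exceptions. Let $\kappa_t$ be any one of them. Property 1 now follows from (4).

2\. Let $e$ go from $s$ to $t$. By (4) for $x\subseteq I_e$ and (†), the maps $\pi_{e,s}$ and $\pi_{e,t}$ agree on $O_e$ with $O(\delta)$ exceptions. Taking complements in $I_e$, we obtain $\pi_{e,s}(V_s)\approx\pi_{e,t}(V_t)$. So $\pi_{e,t}^{-1}\pi_{e,s}$ restricts to a near-bijection $\sigma_e:V_s\to V_t$. Property 2 follows from (4) for $s$ and for $t$.

3\. For $e$ from $s$ to $t$ and $A\subseteq V_t$, define the column $x(e,A)=\pi_{e,t}(A)\cap I_e$. By (4) and properties 1 and 2,
$$F(x(e,A))\cap O_t\approx A,\qquad F(x(e,A))\cap O_s\approx\sigma_e^{-1}(A).\tag{5}$$
Now let $(e_1,\ldots,e_4)$ be the square at $t$, and let $A\subseteq V_{t+3}$. Apply the inequality for $\gamma_t$ to the data columns
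$$x(e_1,\sigma_{e_2}^{-1}(A)),\qquad x(e_2,A),\qquad x(e_3,A),\qquad x(e_4,\sigma_{e_3}^{-1}(A)).$$
The $w$-terms and $\chi_t$ vanish on all input rows, so the sum of $\chi_t$ over the output rows is at most $30\delta$. By (5), each of the three negative terms of $\chi_t$ is non-zero on only $O(\delta)$ output rows. The same is therefore true of the positive term. By (5) again, this means that
$$(\sigma_{e_2}\sigma_{e_1})^{-1}(A)\approx(\sigma_{e_3}\sigma_{e_4})^{-1}(A).$$
Since this holds for every $A$, property 3 follows from (†). □

### 5.4 The reduction

**Construction 5.5** Let $M$ be a Turing machine as in Section 4. We use one data bit $z_{e,c}$ for each principal edge $e$ and each colour $c$ of $T_M$.

A row with label $E_t$ **displays** the quadruple of sets $\{c:z_{e,c}=1\}$, taken for $e=r_{t-1},u_{t-2},r_t,u_t$ in this order. We identify a colour $c$ with the set $\{c\}$. Let $\psi$ take the value $1$ on rows which display the seed, $-3$ on rows which display a quadruple outside $T_M$, and $0$ on all other rows. Define
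$$\phi_M=N\sum_{e,c}\bigl(31\phi_0(S)+2w_e(S,z_{e,c})\bigr)+\psi,$$
where $N$ is a positive integer, independent of $M$, which is fixed in the next proof. This function takes values in $\mathbb N$.

**Lemma 5.6** *Every multimorphism of $\Gamma_0$ is a multimorphism of $\phi_M$ if and only if $M$ does not halt.*

**Proof:** Suppose that $M$ halts. By Lemma 4.3 there is a tiling of $\mathbb Z_n^2$ using the seed, where $n$ is a multiple of 5. Label each edge of $H_n$ by the singleton of the edge of $K$ which it copies. Set $z_{e,c}=1$ exactly on those copies of $e$ which join two tiles with common colour $c$.

Under $F_n$, every vertex is good and displays its own tile. The gains of $\phi_0$ and of all the $w$-terms are zero, and the gain of $\psi$ is negative. So $F_n$ is not a multimorphism of $\phi_M$, although it belongs to $\mathrm{Mul}(\Gamma_0)$ by Lemma 5.3.

Suppose now that $M$ does not halt. Let $F\in\mathrm{Mul}(\Gamma_0)$, and take any label columns and any data columns $x_{e,c}$. In the notation of Lemma 5.4, put
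$$\eta=\sum_{e,c}\bigl(\delta+\eta_e(x_{e,c})\bigr)\ \ge\ \delta\ \ge\ 0.$$
The gain of $\phi_M$ is $N\eta$ plus the gain of $\psi$. Only the rows in the sets $I_t$ and $O_t$ contribute to the latter.

By property 1, with $O(\eta)$ exceptions, $\kappa_t$ pairs the rows of $O_t\setminus V_t$ with rows of $I_t$ having the same display. The contributions of these rows therefore cancel up to $O(\eta)$.

The remaining rows form the set $V=\bigcup_tV_t$. Together with $R=\bigcup_t\sigma_{r_t}$ and $U=\bigcup_t\sigma_{u_t}$, it is a faulty tiling. Let $m$ be the number of its points which display a quadruple outside $T_M$. By properties 2 and 3 there are at most $m+O(\eta)$ faults. By Lemma 4.3, at most $3m+O(\eta)$ points display the seed. So the sum of $\psi$ over $V$ is at most $O(\eta)$.

The gain of $\psi$ is thus at least $-C\eta$, where the constant $C$ does not depend on $M$, $F$ or the columns. Fixing $N\ge C$ makes the gain of $\phi_M$ non-negative. □

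**Proof of Theorem 5.1:** Let $\zeta$ be the sum of the functions in $\Gamma_0$, applied to disjoint lists of variables. The gain of $\zeta$ is the sum of the gains of these functions. Each of these gains can independently be made non-positive, by letting every input row minimise the corresponding function. Hence $\mathrm{Mul}(\{\zeta\})=\mathrm{Mul}(\Gamma_0)$.

The table of $\phi_M$ can be computed from $M$, so Lemma 5.6 reduces the complement of the halting problem to our problem. Conversely, a negative answer to our problem can be found by searching through all maps $F$. □

**Corollary 5.7** *Let $\zeta$ be the function constructed above, and let $\mathcal C$ be the set of Boolean cost functions with values in $\mathbb N$ which have all the multimorphisms of $\zeta$.*

1. *The set $\mathcal C$ is not recursively enumerable. Hence no effective collection of closure rules generates it from $\zeta$.*
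2. *There is a finite-valued Boolean function $\phi$ such that $\{\zeta\}$ and $\{\zeta,\phi\}$ have the same multimorphisms, but $\phi$ is not expressible over $\{\zeta\}$. This remains true if scaling by non-negative rationals and adding rational constants are allowed.*
3. *For Boolean $\phi\notin\mathcal C$ with values in $\mathbb N$, the least arity of a multimorphism of $\zeta$ which is not one of $\phi$ is not bounded by any computable function of $\phi$.*

**Proof:** The complement of $\mathcal C$ is recursively enumerable and $\mathcal C$ is undecidable, which gives the first statement. The $\mathbb N$-valued functions expressible over $\{\zeta\}$, allowing scaling and constants, form a recursively enumerable subset of $\mathcal C$. This subset must be proper, which gives the second. A computable bound on the arity would make $\mathcal C$ decidable, which gives the third. □

## 6 Conclusions and Future Work

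We have shown that the search for a multimorphism has no effective stopping rule. For certificates of tractability this holds on four or more values, with infinite costs allowed, unless P = NP. For certificates of non-expressibility it holds unconditionally, for a single finite-valued Boolean function. On two values the two halves of the conjecture in [6] therefore have different answers: eight small multimorphisms determine complexity, while all multimorphisms together fail to determine expressive power.

Several cases remain open. The classification in [6] decides the existence of a tractable multimorphism on two values, so the only unresolved domain size is three. Also, the languages of Theorem 3.1 use infinite costs and always have optimal assignments using just two values. We do not know whether the theorem extends to finite-valued languages, or to languages containing all crisp constants.

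The function $\zeta$ has the constant multimorphism $\langle\mathbf 1\rangle$. We do not know whether Theorem 5.1 can hold for a submodular language containing all unary functions, where every multimorphism must preserve the number of ones. The binary submodular functions of Example 1.1 are the natural first case to consider.

## References

[1] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Transactions on Information Theory*, 42(6):1781–1795, 1996.

[2] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47(3):549–595, 1993.

[3] A.A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *Proceedings of FOCS'17*, pages 319–330, 2017.

[4] D.A. Cohen, M.C. Cooper, P. Creed, P.G. Jeavons, and S. Živný. An algebraic theory of complexity for discrete optimization. *SIAM Journal on Computing*, 42(5):1915–1939, 2013.

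[5] D.A. Cohen, M.C. Cooper, and P.G. Jeavons. An algebraic characterisation of complexity for valued constraints. In *Proceedings of CP'06*, pages 107–121, 2006.

[6] D.A. Cohen, M.C. Cooper, P.G. Jeavons, and A.A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170(11):983–1016, 2006.

[7] I. Farah. Approximate homomorphisms. *Combinatorica*, 18(3):335–348, 1998.

[8] Yu.Sh. Gurevich and I.O. Koryakov. Remarks on Berger's paper on the domino problem. *Siberian Mathematical Journal*, 13:319–321, 1972.

[9] A. Huber, A. Krokhin, and R. Powell. Skew bisubmodularity and valued CSPs. *SIAM Journal on Computing*, 43(3):1064–1084, 2014.

[10] P.G. Jeavons, D.A. Cohen, and M. Gyssens. How to determine the expressive power of constraints. *Constraints*, 4:113–131, 1999.

[11] E. Jeřábek. Galois connection for multiple-output operations. *Algebra Universalis*, 79, 2018. arXiv:1612.04353.

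[12] J. Kari. Reversibility and surjectivity problems of cellular automata. *Journal of Computer and System Sciences*, 48(1):149–182, 1994.

[13] V. Kolmogorov. Testing the complexity of a valued CSP language. In *Proceedings of ICALP'19*, 2019. arXiv:1803.02289.

[14] V. Kolmogorov, A. Krokhin, and M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing*, 46(3):1087–1110, 2017.

[15] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 60(2), 2013.

[16] M. Kozik and J. Ochremiak. Algebraic properties of valued constraint satisfaction problem. In *Proceedings of ICALP'15*, pages 846–858, 2015.

[17] T.J. Schaefer. The complexity of satisfiability problems. In *Proceedings of STOC'78*, pages 216–226, 1978.

[18] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5), 2020.

[19] S. Živný, D.A. Cohen, and P.G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157(15):3347–3358, 2009.
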